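# The Worst-Case Value of Information in Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherrer, Perrig and Schmid showed on a family of ladder networks that selfish end-hosts who know link loads and latency functions reach a costlier equilibrium than end-hosts who only measure latencies. Their bounds on this loss are linear in the degree $p$ of the latencies. We determine how fast the worst loss grows on every undirected network $G$, for latencies that are monomials of a common degree $p$, with arbitrary coefficients and demands. For both end-hosts and network operators, the worst ratio of the two equilibrium costs is $(\kappa(G)+o(1))^p$. Here $\kappa(G)$ is the supremum, over all link resistances, of the norm of the entrywise absolute transfer-current matrix. The loss is exponential on every network with a cycle through at least three nodes. On ladders, its base tends to $(3+\sqrt5)/2$ as the height grows. Over all networks with at most $n$ nodes, the worst ratio for end-hosts is $\Theta(\min\{\log n,\sqrt p\})^{p+1}$.

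## 1 Introduction

A selfish end-host that only measures latencies moves its traffic to the fastest paths. If it also knows how latency depends on load, it accounts for the delay that it inflicts on its own traffic, and it may send part of that traffic over detours. The detours then slow down everybody else.

Scherrer, Perrig and Schmid [17] measure this effect by the *Value of Information*. Their central theorem says that this value is negative on a family of ladder networks, for end-hosts and for network operators. In that family, the rungs have latency $f^p$, the vertical links have linear latency, and equal demands cross the rungs. They bound the cost ratio by $1+2p/3$ for operators and, on two rungs, by $1+p/12$ for end-hosts. They leave the general influence of the topology open. We address two questions:

- ***Extent of the harm:*** On which networks can information be harmful?
- ***Size of the harm:*** How harmful can it be on a given network, if the demands and link coefficients are not fixed in advance?

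### 1.1 Practical Motivation

An operator of a path-aware network has to decide whether to publish load information. The operator knows the topology, but has little control over the demands. A guarantee for one demand pattern is therefore of limited use. The known general guarantee [16] ignores the topology and grows like $p^{\Theta(p)}$. The decision calls for a bound that uses the topology and holds for all demands.

### 1.2 Our Contributions

We first give a criterion for a negative Value of Information (§3). It contains the ladder theorem of [17], and it yields harmful instances on every simple network other than a tree, for every $p\ge1$.

Our main result (§4) concerns undirected networks with latencies $a_\ell f^p$. On a network $G$, information multiplies the end-host cost by at most $\kappa(G)^{p+1}$, and this is tight up to a factor that depends only on $G$. For operators, the worst factor is $\kappa(G)^p$ up to a factor that is polynomial in $p$ for fixed $G$. Thus one electrical parameter gives the exact exponential rate from both perspectives.

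We then evaluate this rate (§5). It is $2-2/n$ on a ring of $n$ nodes. Its supremum over ladders is $\varphi^2\approx2.618$, where $\varphi=(1+\sqrt5)/2$. For end-hosts, we also determine the worst case over networks of a given size, up to a constant factor in the base.

For our class of latencies, the end-host bound improves on the general bound $\big((1+\sqrt{p+1})/2\big)^{p+1}$ of Roughgarden and Schoppmann [16] on every fixed network once $p$ is large. It does so on all rings for $p\ge8$, and on all ladders for $p\ge17$.

The upper bounds need a common degree on all links. The lower bounds hold for every class of latencies that contains these monomials. They use other demands and latencies than [17], so they do not contradict the linear bounds given there.

## 2 Model and First Insights

### 2.1 Model

We use the model of [17]. A network is a connected undirected graph $G=(A,L)$ with $n\ge2$ nodes (ASes) and $m$ links. Parallel links are allowed, and loops are not. There are finitely many end-hosts, any number per AS. Each has positive demands toward one or more other ASes and splits them over simple paths. As in the theorems of [17], senders receive no traffic, so we speak only of senders.

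In a path-flow pattern, end-host $i$ puts a load $f^i_\ell\ge0$ on link $\ell$. The link flow $f_\ell=\sum_i f^i_\ell$ counts both directions and causes the latency $c_\ell(f_\ell)$. End-host $i$ pays $\sum_\ell f^i_\ell c_\ell(f_\ell)$. The social costs to end-hosts and to network operators are

$$C^*(f)=\sum_\ell f_\ell\,c_\ell(f_\ell),\qquad C^\#(f)=\sum_\ell c_\ell(f_\ell).$$

For real $p\ge1$, a *degree-$p$ instance* has at least one end-host and latencies $c_\ell(f)=a_\ell f^p$ with $a_\ell>0$.

### 2.2 Nash Equilibria

**LI equilibrium.** With latency-only information, a pattern is an equilibrium $\mathbf F^0$ if every used path is shortest for the lengths $c_\ell(f_\ell)$.

**PI equilibrium.** With perfect information, a pattern is an equilibrium $\mathbf F^+$ if every path used by end-host $i$ is shortest for its marginal costs

$$\mu^i_\ell=c_\ell(f_\ell)+f^i_\ell\,c'_\ell(f_\ell).$$

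All latencies in this paper are convex and strictly increasing. Hence both equilibria exist, and the link flows of $\mathbf F^0$ are unique [1, 14]. We do not assume that $\mathbf F^+$ is unique.

### 2.3 Value of Information

For either perspective, the definition in [17] amounts to

$$1-\mathit{VoI}=C(\mathbf F^+)/C(\mathbf F^0).$$

Let $W^*(G,p)$ and $W^\#(G,p)$ be the suprema of this ratio, for $C^*$ and $C^\#$ respectively, over all degree-$p$ instances on $G$ and all their PI equilibria.

In a degree-$p$ instance, $(fc_\ell(f))'=(p+1)c_\ell(f)$, so $\mathbf F^0$ minimizes $C^*$. Thus $W^*(G,p)\ge1$, and $W^*(G,p)$ is also the worst Price of Anarchy to end-hosts under perfect information.

As an example, take the ladder of height two, which is a ring of four links. Give each link the latency $f^p$ with $p>2$, and one end-host with unit demand between its ends. In $\mathbf F^0$, everybody uses the direct link. If everybody diverts an amount $u$, each link carries $x=1+2u$. The PI condition is $x+p(1-u)=3(x+pu)$, which gives $x=3p/(2p+2)$. The two cost ratios are $x^{p+1}$ and $x^p$. For $p=10$, they are about $30$ and $22$.

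### 2.4 Electrical Flows

Orient the links arbitrarily, and let $B$ be the node–link incidence matrix. A signed flow $z\in\mathbb R^L$ has divergence $Bz$. Absolute values of vectors and matrices are entrywise. For resistances $r\ge0$, write $\langle u,v\rangle_r=\sum_\ell r_\ell u_\ell v_\ell$ and $\|u\|_r^2=\langle u,u\rangle_r$.

For $r>0$, let $T_rz$ be the flow of least norm $\|\cdot\|_r$ with the same divergence as $z$. The matrix $T_r$ is the *transfer-current matrix*. Its column $\ell$ is the unit electrical current between the ends of $\ell$, so its entries lie in $[-1,1]$. With $R=\operatorname{diag}(r)$, the matrix $\Pi_r=R^{1/2}T_rR^{-1/2}$ is a symmetric projection of rank $n-1$. Using the spectral norm, define

$$\kappa_r=\big\|\,|\Pi_r|\,\big\|,\qquad \kappa(G)=\sup_{r>0}\kappa_r .$$

Comparison with $\|\Pi_r\|$ and with the Frobenius norm gives $1\le\kappa(G)\le\sqrt{n-1}$. By the Perron–Frobenius theorem, $\kappa_r$ is the maximum of $u^\top|\Pi_r|u$ over nonnegative unit vectors.

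**Lemma 1.** *For every $r\ge0$ there is a matrix $T$ with $BT=B$ such that*

1. *$\|Tz\|_r\le\|z'\|_r$ whenever $Bz'=Bz$;*
2. *$\langle u,|T|v\rangle_r\le\kappa(G)\|u\|_r\|v\|_r$ for all $u,v$.*

*Proof.* For $r>0$, take $T_r$. Otherwise add $\eta>0$ to all resistances and let $\eta\to0$. The matrices are bounded, so a subsequence converges. All three properties pass to the limit. ∎

## 3 The Extent of the Drawbacks

A *direct instance* is given by a nonempty set $D\subseteq L$. Each link $\ell\in D$ has latency $a_\ell f^p$, with $a_\ell>0$ and $p\ge1$, and one end-host with demand $d>0$ between its ends. There are no other demands. Each link outside $D$ has latency $t_\ell f^{q_\ell}$, with $t_\ell>0$ and $q_\ell\ge1$.

The *weight* of a path is the sum of $a_\ell$ over its links in $D$. A *detour* of $\ell\in D$ is any other path between its ends. We require that every detour of $\ell$ has weight at least $a_\ell$, and strictly more if it stays within $D$.

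**Theorem 1.** *In a direct instance, the LI equilibrium is optimal from both perspectives. If some $\ell\in D$ has a detour of weight less than $(p+1)a_\ell$, then every PI equilibrium has $\mathit{VoI}^*<0$ and $\mathit{VoI}^\#<0$. Otherwise the LI equilibrium is also a PI equilibrium.*

*For every $p\ge1$, every network without parallel links that is not a tree has a direct degree-$p$ instance with such a detour.*

Taking $D$ to be the rungs gives Theorem 2 of [17], for height $H\ge2$ and vertical slope $t>0$.

### 3.1 Social Optima and LI Equilibrium

In the *direct-only* pattern, every end-host uses its own link. The latency of a path is then $d^p$ times its weight, so this pattern is an LI equilibrium.

Any other pattern satisfies $\sum_{\ell\in D}a_\ell(f_\ell-d)\ge0$. Either this inequality is strict, or some link outside $D$ is used and has positive cost. For $s\in\{p,p+1\}$, convexity gives

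$$\sum_{\ell\in D}a_\ell f_\ell^s\ \ge\ \sum_{\ell\in D}a_\ell d^s+sd^{s-1}\sum_{\ell\in D}a_\ell(f_\ell-d).$$

So the direct-only pattern is the only minimizer of $C^\#$ and the only minimizer of $C^*$.

### 3.2 PI Equilibrium

In the direct-only pattern, the end-host of $\ell$ has marginal cost $(p+1)a_\ell d^p$ on $\ell$. On a detour, its marginal cost is $d^p$ times the weight. The pattern therefore fails to be a PI equilibrium exactly when a detour as in the theorem exists. In that case, every PI equilibrium is strictly costlier from both perspectives.

For the last claim, let $D=L$, and let $Z$ be a shortest cycle, of length $g\ge3$. Give weight $1$ to one link $\ell_0$ of $Z$, weight $3/(2g-2)<1$ to its other links, and weight $2$ to all links off $Z$.

- A detour of $\ell_0$ has weight $3/2$ if it follows $Z$, and at least $2$ otherwise.
- A detour of another link of $Z$ contains $\ell_0$ or a link off $Z$.
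- A link off $Z$ has an end off $Z$, since $Z$ has no chord. Its detours thus contain a link of weight $2$ and at least one more link.

The instance is therefore direct, and $3/2<p+1$. This proves Theorem 1. ∎

## 4 The Size of the Drawbacks

The following subsections prove our main result.

**Theorem 2.** *Let $G$ be a network with $m$ links, and let $p\ge1$. Put*

$$\kappa=\kappa(G),\qquad K=\kappa\cdot\max\{0,\,1-2m^{3/2}/p\},\qquad \Gamma=3\big(m(p+1)^3\big)^m .$$

*The worst cost ratios over degree-$p$ instances satisfy*

$$K^{p+1}\le W^*(G,p)\le\kappa^{p+1},\qquad K^p/\Gamma\le W^\#(G,p)\le\Gamma\kappa^p .$$

*In particular, for fixed $G$ we have $W^*(G,p)=\Theta(\kappa^p)$ and*

$$\lim_{p\to\infty}W^*(G,p)^{1/p}=\lim_{p\to\infty}W^\#(G,p)^{1/p}=\kappa(G).$$

### 4.1 End-Host Perspective

We use the slopes of the latencies at equilibrium as resistances. The key observation is that, at the equilibrium latencies, no informed end-host pays more than it would pay on its electrical flow. The next lemma draws the consequence, in an approximate form that we also need for operators.

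**Lemma 2.** *In a degree-$p$ instance, let $x$ be the link flows of a PI equilibrium and $y$ those of any pattern. Let $S\subseteq L$ and $0\le\varepsilon<1/p$. Put $r_\ell=c'_\ell(x_\ell)$ on $S$ and $r_\ell=0$ elsewhere. Suppose that every path used by an end-host $i$ is within a factor $1+\varepsilon$ of shortest, for the lengths $\mu^i_\ell$ on $S$ and $0$ elsewhere. Then*

$$\|x\|_r\le\frac{1+\varepsilon}{1-\varepsilon p}\,\kappa\,\|y\|_r .$$

*Proof.* The lengths in the hypothesis equal $r_\ell(x_\ell/p+x^i_\ell)$. Let $\hat x^i$ and $\hat y^i$ be the net signed flows of end-host $i$ in the two patterns. They have the same divergence, and $|\hat x^i|\le x^i$ and $|\hat y^i|\le y^i$. Take $T$ from Lemma 1 and put $z=T\hat y^i$. Then

$$\|z\|_r\le\|x^i\|_r,\qquad |z|\le|T|y^i .$$

All traffic of $i$ has one origin. Flow decomposition therefore turns $z$ into a routing of its demands with loads at most $|z|$. The hypothesis gives

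$$\langle x/p+x^i,\,x^i\rangle_r\le(1+\varepsilon)\,\langle x/p+x^i,\,|z|\rangle_r .$$

By Cauchy–Schwarz, $\langle x^i,|z|\rangle_r\le\|x^i\|_r^2$. Hence

$$\langle x,x^i\rangle_r\le(1+\varepsilon)\langle x,|T|y^i\rangle_r+\varepsilon p\,\|x^i\|_r^2 .$$

Since $0\le x^i\le x$, we have $\|x^i\|_r^2\le\langle x,x^i\rangle_r$. Summing over $i$ and using Lemma 1 yields

$$(1-\varepsilon p)\|x\|_r^2\le(1+\varepsilon)\langle x,|T|y\rangle_r\le(1+\varepsilon)\,\kappa\,\|x\|_r\|y\|_r .\qquad∎$$

Apply the lemma with $S=L$ and $\varepsilon=0$, followed by Hölder's inequality:

$$C^*(x)\le\kappa^2\sum_\ell a_\ell x_\ell^{p-1}y_\ell^2\le\kappa^2\,C^*(x)^{\frac{p-1}{p+1}}\,C^*(y)^{\frac2{p+1}}. \tag{1}$$

Thus $C^*(x)\le\kappa^{p+1}C^*(y)$, which proves the upper bound on $W^*$.

### 4.2 Network-Operator Perspective

The operator cost can be dominated by links with little traffic, which contribute little to (1). We therefore restrict attention to the links of highest latency.

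**Lemma 3.** *In a degree-$p$ instance, the link flows $y$ of any pattern satisfy*

$$C^\#(\mathbf F^+)\le\Gamma\kappa^p\,C^\#(y),\qquad C^\#(\mathbf F^0)\le\Gamma\,C^\#(y).$$

*Proof.* Put $\varepsilon=(p+1)^{-2}$ and $\delta=1/(m(p+1)^3)$. Let $x$ be the link flows of $\mathbf F^+$, and let $c_{\max}>0$ be the largest link latency.

At most $m-1$ latencies lie below $c_{\max}$. So one of the intervals $[\delta^{j+1}c_{\max},\delta^jc_{\max})$, $0\le j<m$, contains no link latency. Let $\Lambda$ be its upper end, and let $S=\{\ell:c_\ell(x_\ell)\ge\Lambda\}$.

Outside $S$ we have $\mu^i_\ell\le(p+1)c_\ell(x_\ell)<(p+1)\delta\Lambda$. These links contribute less than $\varepsilon\Lambda$ to the marginal cost of any path. Write $\mu^i_S(P)$ for the contribution of $S$ to a path $P$. If $i$ uses $P$, and $P'$ has the same ends, then

$$\mu^i_S(P)<\mu^i_S(P')+\varepsilon\Lambda .$$

If $P'$ meets $S$, the right side is at most $(1+\varepsilon)\mu^i_S(P')$. If it does not, then $\mu^i_S(P)<\Lambda$, which forces $\mu^i_S(P)=0$. So Lemma 2 applies, and

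$$\frac{1+\varepsilon}{1-\varepsilon p}=1+\frac{p+1}{p^2+p+1}\le1+\frac1p .$$

As $r>0$ on $S$, some $\ell\in S$ has $x_\ell\le(1+1/p)\kappa y_\ell$. Consequently

$$C^\#(x)\le mc_{\max}\le\delta^{-m}\Lambda\le\delta^{-m}c_\ell(x_\ell)\le3\delta^{-m}\kappa^pc_\ell(y_\ell)\le\Gamma\kappa^pC^\#(y).$$

For $\mathbf F^0$, choose $S$ in the same way and use latencies in place of marginal costs. Summing the path inequalities gives

$$\sum_{\ell\in S}c_\ell(x_\ell)x_\ell\le(1+\varepsilon)\sum_{\ell\in S}c_\ell(x_\ell)y_\ell .$$

So some $\ell\in S$ has $x_\ell\le(1+1/p)y_\ell$, and the same chain holds without $\kappa$. ∎

Taking $y$ to be the link flows of $\mathbf F^0$ proves the upper bound on $W^\#$.

### 4.3 Matching PI Equilibria

We now start from given resistances and construct an instance whose equilibrium slopes equal them on all used links.

Fix $r>0$ and a nonzero vector $y\ge0$. For each link $k$ with $y_k>0$, create an end-host with demand $y_k$ between the ends of $k$. The direct-only pattern has link flows $y$.

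For $w\in\mathbb R^L_{\ge0}$, let $z^k(w)$ minimize

$$J_w(z)=\tfrac1p\langle w,|z|\rangle_r+\tfrac12\|z\|_r^2$$

among the signed flows that route the demand of $k$. The minimizer is unique. It is acyclic, because cancelling a cycle lowers $J_w$. Thus $|z^k_\ell(w)|\le y_k$, and $z^k(w)$ is continuous in $w$. Also $\sum_k|z^k(0)|=|T_r|y$.

Both $J_w$ and $J_0$ are $1$-strongly convex for $\|\cdot\|_r$. Evaluating each at the minimizer of the other and adding gives

$$\|z^k(w)-z^k(0)\|_r^2\le\tfrac1p\big\langle w,\,|z^k(0)|-|z^k(w)|\big\rangle_r . \tag{2}$$

**Lemma 4.** *The equation $x=\sum_k|z^k(x)|$ has a solution. Every solution is the vector of link flows of a PI equilibrium in some degree-$p$ instance with the above demands, and it satisfies*

$$\big\|x-|T_r|y\big\|_r\le m\kappa_r\|y\|_r/p .$$

*Proof.* The map $w\mapsto\sum_k|z^k(w)|$ sends the cube $[0,\sum_ky_k]^L$ continuously into itself. Brouwer's theorem gives a solution $x$.

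Set $a_\ell=r_\ell/(px_\ell^{p-1})$ if $x_\ell>0$, and $a_\ell=1$ otherwise. Let end-host $k$ use a path decomposition of $z^k(x)$. Its marginal costs are

$$\mu^k_\ell=r_\ell\big(x_\ell/p+|z^k_\ell(x)|\big),$$

where both sides vanish if $x_\ell=0$. Moving a small amount $\eta$ from a used path $P$ to a path $P'$ raises $J_x$ by at most $\eta(\mu^k(P')-\mu^k(P))+O(\eta^2)$. Minimality gives $\mu^k(P)\le\mu^k(P')$, so the pattern is a PI equilibrium.

The right side of (2) is nonnegative. Summing it over $k$ at $w=x$ gives $\|x\|_r^2\le\langle x,|T_r|y\rangle_r$, and hence $\|x\|_r\le\kappa_r\|y\|_r$. Cauchy–Schwarz in (2) gives $\|z^k(x)-z^k(0)\|_r\le\|x\|_r/p$. Summing this over at most $m$ end-hosts proves the bound. ∎

It remains to choose $y$. A top eigenvector of $M=|\Pi_r|$ may have entries smaller than the error in Lemma 4, so we use a penalized version of it.

Assume $p>2m^{3/2}$, since otherwise $K=0$. Put $\theta=m\kappa_r/p$. Let $v$ maximize $v^\top Mv-2\theta\sum_\ell v_\ell$ over nonnegative unit vectors. The maximum is at least $\kappa_r-2\theta\sqrt m$. On the support of $v$, the Lagrange condition reads

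$$(Mv)_\ell-\theta=K_rv_\ell$$

for some number $K_r$. Multiplying by $v_\ell$ and summing gives

$$K_r=v^\top Mv-\theta\sum_\ell v_\ell\ \ge\ \kappa_r-2\theta\sqrt m=\kappa_r\big(1-2m^{3/2}/p\big)>0 .$$

Apply Lemma 4 to $y=R^{-1/2}v$, which has $\|y\|_r=1$. On the support of $v$ we obtain

$$\sqrt{r_\ell}\,x_\ell\ge(Mv)_\ell-\theta=K_r\sqrt{r_\ell}\,y_\ell .$$

Thus $x\ge K_ry$ on every link. The end-host optimality of $\mathbf F^0$ and Lemma 3 now give

$$C^*(\mathbf F^0)\le C^*(y)\le K_r^{-(p+1)}C^*(x),\qquad C^\#(\mathbf F^0)\le\Gamma C^\#(y)\le\Gamma K_r^{-p}C^\#(x).$$

Taking the supremum over $r$ proves both lower bounds, with the same instances for both perspectives. This completes the proof of Theorem 2. ∎

## 5 Case Studies: Rings, Ladders and Large Networks

Theorem 2 reduces the growth of the loss to a question about resistor networks. We answer it for rings and ladders. Let $G_H$ be the ladder with rungs $h_1,\dots,h_H$, in which vertical links $v_{i1}$ and $v_{i2}$ join the ends of $h_i$ to those of $h_{i+1}$.

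**Theorem 3.**

1. *If $G$ has no cycle through three or more ASes, then $\kappa(G)=1$.*
2. *If $G$ has a cycle through $g\ge3$ ASes, then $\kappa(G)\ge2-2/g$, with equality if $G$ is that cycle.*
3. *Every ladder has $\kappa(G_H)\le\varphi^2$, and $\kappa(G_H)\to\varphi^2$ as $H\to\infty$.*

*Proof.* In the first case, orient parallel links alike. The unit current between the ends of a link uses only links with the same ends, and it is nonnegative. So $|\Pi_r|=\Pi_r$, which has norm $1$.

On a consistently oriented ring, $\Pi_r=I-vv^\top$ for a positive unit vector $v$. For a unit vector $u$, put $s=u^\top v$. Then

$$u^\top|\Pi_r|u=1+s^2-2\sum_\ell u_\ell^2v_\ell^2\le1+s^2(1-2/g)\le2-2/g .$$

Equality holds for uniform $r$ and $u$.

If the ring is a subgraph of $G$, let all other resistances tend to infinity. The unit currents across ring links have bounded energy, so they vanish off the ring in the limit. By minimality of energy, they converge to the currents of the ring. A principal submatrix of $|\Pi_r|$ thus converges to the matrix of the ring, which proves the second claim.

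The third claim is proved in Appendices A.1 and A.2. ∎

On degree-$p$ ladder instances, information therefore multiplies the end-host cost by at most $\varphi^{2p+2}$, whatever the height and the demands. Conversely, for every $b<\varphi^2$ there is a fixed ladder on which, for all large $p$, it can multiply both social costs by at least $b^p$.

On general networks, the base can grow with the size. The next theorem is proved in Appendix A.3, using the localization bound of Gurel-Gurevich, Nachmias and Sachdeva [5].

**Theorem 4.** *There are absolute constants $b_1,b_2>0$ such that, for all $n\ge2$ and $p\ge1$,*

$$\big(b_1\min\{\ln n,\sqrt p\}\big)^{p+1}\le\sup_GW^*(G,p)\le\big(b_2\min\{\ln n,\sqrt p\}\big)^{p+1},$$

*where $G$ ranges over networks with at most $n$ ASes.*

## 6 Related Work

The closest work is [17], from which we take the two information assumptions, the operator cost and the Value of Information. LI equilibria are Wardrop equilibria. PI equilibria are the Nash equilibria of atomic splittable routing, as studied by Orda, Rom and Shimkin [13].

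That the latter can be costlier was observed by Catoni and Pallottino [3] and by Cominetti, Correa and Stier-Moses [4]. Kameda et al. [9] found a similar effect when servers forward jobs to each other. The end-host ratio is the *price of collusion* of Hayrapetyan, Tardos and Wexler [8]. Bhaskar, Fleischer and Huang [2] proved that it is at most one on series-parallel networks with a common source and sink. Our demands have many sources and sinks.

After bounds in [4] and by Harks [6], Roughgarden and Schoppmann [16] determined the Price of Anarchy of splittable congestion games. For polynomials of degree at most $p$ with nonnegative coefficients, it is $\big((1+\sqrt{p+1})/2\big)^{p+1}$. Their result covers more latency functions than ours, and it takes the worst case over all games. Theorem 2 gives the order of growth separately for each undirected topology. This dependence contrasts with nonatomic routing, where parallel links already give the worst Price of Anarchy [15].

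Bounding rerouted loads by $|T|y$, and testing with one demand per link, are ideas from electrical oblivious routing [7, 10]. Schild, Rao and Srivastava [18] proved $\kappa_r=O(\log^2n)$, and [5] improved this to $O(\log n)$. Klimm and Warode [11] use Laplacians to compute atomic splittable equilibria with affine costs. We are not aware of earlier work that relates $\kappa(G)$ to equilibrium costs or computes it for ladders.

## 7 Conclusion

For monomial latencies of a common degree, the worst harm of information grows at the same exponential rate for end-hosts and operators, and electrical flows determine that rate. The linear bounds of [17] thus rely on the particular demands and latencies chosen there. The ladder topology alone permits a loss of about $2.618^p$.

Two questions remain. Our upper bounds do not cover latencies of mixed degrees, for which the rate may be larger. Also, the factor $\Gamma$ grows quickly with $m$, so the operator bounds are sharp only in their exponential rate on a fixed network.

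## A Proofs

### A.1 Ladder Network: Upper Bound

Fix $r>0$ and $u\ge0$, and write $\Pi=\Pi_r$. We show that $u^\top|\Pi|u\le\varphi^2\|u\|^2$. We sweep along the ladder with a potential, in the manner of a storage function in control theory [19].

Number the links $1,\dots,m$ in the order $h_1,v_{11},v_{12},h_2,\dots,h_H$. For $0<k<m$, the first $k$ links and the remaining links form two connected networks that share exactly two ASes, the *terminals*. Let $\alpha_k$ and $\beta_k$ be their respective effective conductances between the terminals. For $k=0$, the terminals are the ends of $h_1$, and $\alpha_0=0$. For $k=m$, they are the ends of $h_H$, and $\beta_m=0$. Put

$$\xi_k=\frac{\alpha_k}{\alpha_k+\beta_k}\in[0,1].$$

Let *source $j$* be the electrical flow of value $u_j/\sqrt{r_j}$ between the ends of link $j$, in the whole ladder. Define:

- $V_k$, the sum over sources $j\le k$ of the absolute voltage between the $k$-th terminals;
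- $I_k$, the sum over sources $j<k$ of the absolute current on link $k$;
- $Q_k=\sum_{i,j\le k}u_iu_j|\Pi_{ij}|$.

By the definition of $\Pi$,

$$Q_k-Q_{k-1}=\Pi_{kk}u_k^2+2u_k\sqrt{r_k}\,I_k . \tag{3}$$

Let $\gamma=\varphi/2$, so that $2\gamma+1=\varphi^2$. The potential is

$$\Psi_k=Q_k+\psi(\xi_k)(\alpha_k+\beta_k)V_k^2,\qquad \psi(\xi)=\frac{\gamma+1-\xi}{\gamma+\xi}>0 .$$

We have $\Psi_0=0$ and $\Psi_m\ge u^\top|\Pi|u$. So it suffices to prove $\Psi_k-\Psi_{k-1}\le\varphi^2u_k^2$. We use Cauchy–Schwarz in the form

$$\frac{(X+Y)^2}{s+s'}\le\frac{X^2}{s}+\frac{Y^2}{s'}\qquad(s,s'>0). \tag{4}$$

**Link $k$ is a rung.** The terminals stay the same, and a conductance $1/r_k$ moves from one side to the other. So $Z=\alpha+\beta$ is unchanged. With $\sigma=1/(r_kZ)$, we have

$$\xi_k=\xi_{k-1}+\sigma,\qquad \Pi_{kk}=\sigma,\qquad I_k=\frac{V_{k-1}}{r_k},\qquad V_k=V_{k-1}+\frac{u_k}{\sqrt{r_k}\,Z}.$$

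Put $X=\sqrt Z\,V_{k-1}$ and $X'=\sqrt Z\,V_k=X+u_k\sqrt\sigma$. Then (3) equals $X'^2-X^2$. Since $1+\psi(\xi)=\varphi^2/(\gamma+\xi)$, inequality (4) gives

$$\Psi_k-\Psi_{k-1}=\varphi^2\Big(\frac{X'^2}{\gamma+\xi_{k-1}+\sigma}-\frac{X^2}{\gamma+\xi_{k-1}}\Big)\le\varphi^2u_k^2 .$$

**Link $k$ is vertical.** Now a series resistance $r_k$ moves from one side to the other. So $Z=1/\alpha+1/\beta$ is unchanged, and $\xi=1/(\beta Z)$ lies in $(0,1)$ before and after the step.

Put $\sigma=r_k/Z$. Source $k$ sends the fraction $\sigma$ of its current through the two parts of the ladder on either side of link $k$, in series. The current that an earlier source sends over link $k$ passes entirely through the later part. Therefore

$$\xi_k=\xi_{k-1}-\sigma,\qquad \Pi_{kk}=1-\sigma,\qquad I_k=\beta_{k-1}V_{k-1},\qquad \beta_kV_k=I_k+\frac{\sigma u_k}{\sqrt{r_k}}.$$

Put $X=\sqrt Z\,\beta_{k-1}V_{k-1}$ and $X'=\sqrt Z\,\beta_kV_k=X+u_k\sqrt\sigma$. Then (3) equals $(1-\sigma)u_k^2+2u_k\sqrt\sigma X$, which is at most $u_k^2+X'^2-X^2$. Also

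$$(\alpha_{k-1}+\beta_{k-1})V_{k-1}^2=\frac{\xi_{k-1}}{1-\xi_{k-1}}\,X^2,$$

and the same identity holds at index $k$ with $X'$. Hence

$$\Psi_k-\Psi_{k-1}\le u_k^2+\frac{X'^2}{\omega(\xi_k)}-\frac{X^2}{\omega(\xi_{k-1})},$$

where, with $s=\xi-\tfrac12$,

$$\omega(\xi)=\Big(1+\frac{\xi\,\psi(\xi)}{1-\xi}\Big)^{-1}=\frac{(\gamma+\xi)(1-\xi)}{\gamma+2\xi(1-\xi)}=\frac12-\frac{\gamma s}{\gamma+\frac12-2s^2}.$$

On $(0,1)$, the function $\omega$ is positive, and

$$-\omega'(\xi)=\frac{\gamma\,(\gamma+\frac12+2s^2)}{(\gamma+\frac12-2s^2)^2}\ge\frac{\gamma}{\gamma+\frac12}=\frac1\varphi .$$

Thus $\omega(\xi_k)\ge\omega(\xi_{k-1})+\sigma/\varphi$. By (4), $\Psi_k-\Psi_{k-1}\le(1+\varphi)u_k^2=\varphi^2u_k^2$. ∎

### A.2 Ladder Network: Lower Bound

Fix $q\in(0,1)$ and put

$$\rho=\frac{2q}{(1-q)^2},\qquad \tau=\frac{1-q}{2(1+q)}.$$

Give resistance $1$ to the vertical links, $\rho$ to the inner rungs, and $(1-q)\rho$ to the two outer rungs. Number the square faces $1,\dots,H-1$, and consider a vertical link in face $j$. Orient all faces in the same sense, agreeing with that link.

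We claim that the unit current between the ends of the link equals the unit flow on it, minus a circulation of $\tau_k=\tau q^{|k-j|}$ around each face $k$. Indeed, Kirchhoff's voltage law on face $k$ reads

$$(2+2\rho)\tau_k-\rho(\tau_{k-1}+\tau_{k+1})=\begin{cases}1&k=j,\\0&k\ne j.\end{cases}$$

The first and last faces have this form too, with $\tau_0=q\tau_1$ and $\tau_H=q\tau_{H-1}$, because of the resistances of the outer rungs. The equations hold by the choice of $\rho$ and $\tau$.

We record three sums of absolute currents.

- For this vertical source, the sum over vertical links is $1+2\sum_{k\ne j}\tau_k$, where $k$ ranges over the faces. Since $\sum_{k\in\mathbb Z}\tau q^{|k|}=\frac12$, its average over $j$ tends to $2-2\tau$ as $H\to\infty$.
- For the same source, the sum over rungs is $\tau_1+\sum_{k=1}^{H-2}|\tau_{k+1}-\tau_k|+\tau_{H-1}=2\tau$.
- For a unit current between the ends of a rung, the sum over rungs is at least $1$, because the rungs form a cut.

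Choose $u_{\mathrm v},u_{\mathrm h}\ge0$ with $u_{\mathrm v}^2+u_{\mathrm h}^2=1$. Let $u_\ell=u_{\mathrm v}/\sqrt2$ on vertical links and $u_\ell=u_{\mathrm h}\sqrt{\rho/r_\ell}$ on rungs. For fixed $q$, we have $\|u\|^2=H+O(1)$. Insert the three sums into

$$u^\top|\Pi_r|u=\sum_{k,\ell}u_ku_\ell\sqrt{r_k/r_\ell}\,\big|(T_r)_{k\ell}\big| ,$$

counting the mixed terms twice by symmetry. Since $2\tau\sqrt{2\rho}=2\sqrt q/(1+q)$, we obtain

$$\liminf_{H\to\infty}\kappa(G_H)\ge(2-2\tau)u_{\mathrm v}^2+\frac{4\sqrt q}{1+q}\,u_{\mathrm v}u_{\mathrm h}+u_{\mathrm h}^2 .$$

As $q\to1$, the right side tends to $2u_{\mathrm v}^2+2u_{\mathrm v}u_{\mathrm h}+u_{\mathrm h}^2$. Its maximum is $(3+\sqrt5)/2=\varphi^2$. ∎

### A.3 Networks of a Given Size: Proof of Theorem 4

We use two known results.

- There is an absolute constant $C_0$ such that $\kappa_r\le C_0\ln n$ on every connected graph with $n\ge2$ nodes and positive resistances [5].
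- For every odd $k\ge3$, there is a $3$-regular edge-transitive graph with $2\cdot3^k$ nodes and girth at least $k+5$ [12].

The first result also covers parallel links. Splitting links in parallel, with the same total conductance, replaces $|\Pi_r|$ by $U|\Pi_r|U^\top$ for a matrix $U$ with orthonormal columns. This preserves the norm.

**Upper bound.** Theorem 2 gives $W^*(G,p)\le(C_0\ln n)^{p+1}$. The other bound is that of [16], which we derive here for real $p$.

Use the notation of §4.1 with $S=L$. The equilibrium condition gives $\langle x/p+x^i,\,x^i-y^i\rangle_r\le0$. Sum over $i$ and use $\sum_ix^i_\ell(y^i_\ell-x^i_\ell)\le y_\ell^2/4$. This yields

$$\|x\|_r^2\le\|x\|_r\|y\|_r+\tfrac p4\|y\|_r^2,$$

so $\|x\|_r\le\frac12(1+\sqrt{p+1})\|y\|_r$. As in (1), it follows that $W^*(G,p)\le\big((1+\sqrt{p+1})/2\big)^{p+1}$.

**Lower bound.** Call an odd $k\ge3$ *admissible* if $2\cdot3^k\le n$ and $36C_0^2k^2\le p$. If no $k$ is admissible, then $\min\{\ln n,\sqrt p\}$ is bounded by an absolute constant, and $W^*\ge1$ suffices. Otherwise take the largest admissible $k$, which is $\Omega(\min\{\ln n,\sqrt p\})$.

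Let $G$ be a component of the graph from [12]. It is $3$-regular and edge-transitive. Moreover $\kappa=\kappa(G)\le2C_0k$, so $p\ge9\kappa^2$.

Apply §4.3 with $r=y=\mathbf 1$. For a scalar $w\ge0$, edge-transitivity and uniqueness of the minimizers show that $s(w)=\|z^\ell(w\mathbf 1)\|_1$ does not depend on $\ell$, and that

$$\sum_\ell|z^\ell(w\mathbf 1)|=s(w)\mathbf 1 .$$

In particular, $s(0)$ is an eigenvalue of $|\Pi_r|$, so $s(0)\le\kappa$. A unit flow has $s(w)\ge1$, and (2) gives $s(w)\le s(0)$. By continuity, $s(w)=w$ for some $w\in[1,\kappa]$.

By Lemma 4, $w\mathbf 1$ is the vector of link flows of a PI equilibrium. Comparing it with the direct-only pattern gives $W^*(G,p)\ge w^{p+1}$.

It remains to bound $w$ from below. By (2),

$$\|z^\ell(w\mathbf 1)-z^\ell(0)\|_2^2\le\frac{w(\kappa-w)}p\le\frac{\kappa^2}{4p}\le\frac1{36}.$$

The diagonal entries of $\Pi_r$ are equal and sum to $|A|-1$. There are $3|A|/2$ links, so each entry is less than $2/3$. At equilibrium, every end-host thus puts at most $2/3+1/6=5/6$ on its own link. The rest travels over paths with at least $k+4$ links. Hence $w\ge(k+4)/6$, which proves the theorem. ∎
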